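# When are Kendall's taus mutually independent? Parity and two sharp thresholds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the $\binom d2$ Kendall's taus computed from $n$ observations of $d$ mutually independent continuous variables. They are known to be pairwise independent. We find their total variation distance from mutual independence as $n\to\infty$, uniformly in $d\ge3$. A parity constraint keeps this distance at least $1/2$. For the squared taus, from which $L_2$-type and $L_\infty$-type tests are built, the answer depends on $n$ modulo 4. The same lower bound holds if $n\equiv0,1$, whereas for $n\equiv2,3$ the distance tends to zero if and only if $d=o(n^{1/3})$. Merging adjacent values in pairs removes this arithmetic effect. After such rounding, the taus are asymptotically independent if and only if $d=o(n^{1/3})$, and their absolute values if and only if $d=o(n^{2/3})$. We obtain the limiting distance in every case, and also for the graph of pairs declared significant at a fixed level.

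**KEYWORDS** Asymptotic independence; high dimensions; Kendall's tau; local limit theorem; total variation

**MATHEMATICS SUBJECT CLASSIFICATIONS** 62G20; 62H15; 60F05

## 1. Introduction

Rank correlations are a standard tool for testing independence among many variables. Given $n$ i.i.d. observations of a continuous random vector $(X_1,\dots,X_d)^\top$, the hypothesis

$$H_0:\ X_1,\dots,X_d\ \text{ are mutually independent}$$

is often tested by computing Kendall's tau $\tau_{k\ell}$ for every pair and combining the results. Mao (2018) and Leung and Drton (2018) use the sum of the $\tau_{k\ell}^2$, and Han, Chen, and Liu (2017) use their maximum.

Shi, Jiang, Du, and Miao (2024) combine the sum and the maximum in an adaptive test. In the proof of their Lemma 3.2, they multiply the probabilities of exceedance events over several pairs, although the fact they quote from Han et al. (2017) is only pairwise independence. This raises the question studied here. **For which $n$ and $d$ may the taus, or their squares, be treated as mutually independent?**

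Existing results concern particular features of the array. For the joint behaviour of sums and maxima of rank correlations, see Li and Xue (2015), Zhao, Wang, and Feng (2026) and Shi (2026). For the spectrum of the Kendall matrix, see Bao (2019) and Li, Wang, and Li (2021). To our knowledge, the joint law of all the entries has not been compared with the product of its marginals.

The closest work concerns Wishart matrices. Jiang and Li (2015) and Bubeck, Ding, Eldan, and Rácz (2016) showed that a $d\times d$ Wishart matrix with $n$ degrees of freedom is close in total variation to a matrix with independent entries when $d^3=o(n)$. The latter authors showed that this order is sharp. Rácz and Richey (2019) computed the distance in the critical window, and Bubeck and Ganguly (2018) treated log-concave data.

For random graphs with latent points on a sphere, Mao, Wu, and Xu (2026) conjectured that signed triangles determine the threshold. Mao and Wee (2026) and Lin and Lu (2026) obtained triangle expansions of the likelihood ratio in critical windows, and Huang and Li (2026) studied general kernels. These results do not cover Kendall's tau, which is a lattice-valued function of two permutations.

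The lattice changes the answer. Table 1 summarises our results, with $\Psi(s)=2\Phi(s/2)-1$. Rounding means that adjacent possible values are merged in pairs.

**Table 1.** Distance from mutual independence under $H_0$, as $n\to\infty$ with $d\ge3$.

| Array | Distance, up to $o(1)$ | Tends to zero if and only if |
|---|---|---|
| taus | $1-2^{-\binom{d-1}2}$ | never |
| squared taus, $n\equiv0,1 \pmod 4$ | $1-2^{-\binom{d-1}2}$ | never |
| squared taus, $n\equiv2,3\pmod 4$ | $\Psi\big(\sqrt{\binom d3/n}\big)$ | $d=o(n^{1/3})$ |
| rounded taus | $\Psi\big(\sqrt{\binom d3/n}\big)$ | $d=o(n^{1/3})$ |
| rounded absolute values | $\Psi\big(\sqrt{2\binom d3/n^2}\big)$ | $d=o(n^{2/3})$ |

Two ideas in the proof are borrowed. One is the signed triangle statistic of Bubeck et al. (2016). The other is the bounding of relative entropy by revealing one latent variable at a time (Brennan, Bresler, and Nagaraj 2020; Liu and Rácz 2023). The main new ingredient is a local expansion for two taus that share a variable, conditionally on the ranks of the other two variables. It is accurate enough to give the sharp constant in the entropy bound, and that constant identifies the likelihood ratio.

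Section 2 describes the parity constraint. Section 3 states the main results, Section 4 gives applications, and Section 5 concludes. Quoted tools are listed in Appendix 1 and the proofs are in Appendix 2.

## 2. Preliminary: Kendall's tau and parity

For permutations $\sigma,\zeta$ of $\{1,\dots,n\}$, let

$$V(\sigma,\zeta)=\sum_{i<j}\operatorname{sign}(\sigma_i-\sigma_j)\operatorname{sign}(\zeta_i-\zeta_j).$$

Under $H_0$, the rank vectors $R_1,\dots,R_d$ are independent uniform permutations. Put

$$N=\binom n2,\qquad v^2=\frac{n(n-1)(2n+5)}{18},\qquad V_{k\ell}=V(R_k,R_\ell)=N\tau_{k\ell},\qquad W_{k\ell}=V_{k\ell}/v.$$

For fixed $\sigma$ and uniform $\zeta$, the law $\mu$ of $V(\sigma,\zeta)$ does not depend on $\sigma$. It is supported on $\mathcal V=\{-N,-N+2,\dots,N\}$ and has variance $v^2$. It is symmetric and unimodal, being a centred convolution of discrete uniform laws.

Let $P$ be the law of the array $(V_{k\ell})_{k<\ell}$ under $H_0$, and let $Q$ be the law of an array of independent entries with law $\mu$. For a map $g$ on $\mathcal V$, write $gP$ for the law of $(g(V_{k\ell}))_{k<\ell}$ under $P$. We study

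$$\Delta(g)=\|gP-gQ\|,$$

where $\|\cdot\|$ is total variation distance, with values in $[0,1]$.

Write $\varepsilon(\sigma)$ for the signature of $\sigma$, and $\chi(u)=(-1)^{(N-u)/2}$ for $u\in\mathcal V$. Let $\mathcal E$ be the event that $\chi(V_{jk})\chi(V_{j\ell})\chi(V_{k\ell})=1$ for all $j<k<\ell$.

**Lemma 2.1:** *Let $n\ge2$ and $d\ge3$.*

1. *$\chi(V(\sigma,\zeta))=\varepsilon(\sigma)\varepsilon(\zeta)$ and $\chi(-u)=(-1)^N\chi(u)$.*
2. *The measures $\mu_\pm=(1\pm\chi)\mu$ are probability laws. Their $j$th moments equal that of $\mu$ whenever $2j\le n-2$.*
3. *$P(\mathcal E)=1$ and $Q(\mathcal E)=2^{-\binom{d-1}2}$. The law $Q^*=Q(\cdot\mid\mathcal E)$ is obtained by drawing independent fair signs $\varepsilon_1,\dots,\varepsilon_d$ and then independent entries $V_{k\ell}\sim\mu_{\varepsilon_k\varepsilon_\ell}$.*

Part 1 is the classical multiplicativity of the signature. It says, for example, that $V_{12}+V_{13}+V_{23}\equiv3N\pmod4$ for every sample. Note that $N$ is even exactly when $n\equiv0,1\pmod4$.

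## 3. The distance from independence

The index $m=1$ refers to signed values and $m=2$ to absolute values. Define

$$g_1(u)=\lfloor u/4\rfloor,\qquad g_2(u)=\lfloor|u|/4\rfloor,\qquad h_1(x)=x,\qquad h_2(x)=(x^2-1)/\sqrt2,$$

$$\beta_m=\Big(\frac{m!}{n^m}\Big)^{1/2},\qquad s_m=\binom d3^{1/2}\beta_m,\qquad T_m=\binom d3^{-1/2}\sum_{j<k<\ell}h_m(W_{jk})h_m(W_{j\ell})h_m(W_{k\ell}).$$

Since $\mathcal V$ has spacing 2, the maps $g_m$ merge adjacent values in pairs. On the scale of $\tau_{k\ell}$, this is a change of order $n^{-2}$.

We first give two lemmas on arrays whose far tails are pooled. Let $b$ be the smallest multiple of 4 with $b\ge v\sqrt{8\ln n}$. Write $[u]_b=\max\{-b,\min(u,b)\}$, and set

$$F_1(u)=\big([u]_b,\chi(u)\big),\qquad F_2(u)=\big(g_2([u]_b),\chi(u)\big).$$

**Lemma 3.1:** *Fix $m\in\{1,2\}$ and $A>0$. As $n\to\infty$, uniformly in $3\le d\le An^{m/3}$,*

$$\mathrm{KL}(F_mP\,\|\,F_mQ^*)\le\{1/2+o(1)\}\,s_m^2.$$

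The second lemma shows that $T_m$ carries all the information in the critical window. Throughout, $Z$ is a standard normal variable.

**Lemma 3.2:** *Suppose that $n\to\infty$ and $s_m\to s\in(0,\infty)$. Then $T_m$ converges in law to $N(0,1)$ under $Q^*$ and to $N(s,1)$ under $P$. Moreover, let $f_M(t)=[st]_M$ and $\Lambda_M(t)=e^{f_M(t)}/\mathrm Ee^{f_M(Z)}$. There are numbers $\delta_M$, tending to zero as $M\to\infty$, such that*

$$\limsup_{n\to\infty}\ \sup_\psi\big|\mathrm E_P\psi-\mathrm E_{Q^*}\{\psi\Lambda_M(T_m)\}\big|\le\delta_M,\tag{1}$$

*where $\psi$ ranges over the $[0,1]$-valued functions of the array $(F_m(V_{k\ell}))$.*

We can now treat the exact taus and their squares.

**Theorem 3.1:** *Under $H_0$, as $n\to\infty$, the following hold uniformly in $d\ge3$.*

1. $\|P-Q^*\|=\Psi(s_1)+o(1)$.
2. $\|P-Q\|=1-2^{-\binom{d-1}2}+o(1)$.
3. *For $g(u)=u^2$,*

$$\Delta(g)=\begin{cases}1-2^{-\binom{d-1}2}+o(1),&n\equiv0,1\pmod4,\\ \Psi(s_1)+o(1),&n\equiv2,3\pmod4.\end{cases}$$

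*In part 2 and the first case of part 3, $1-2^{-\binom{d-1}2}$ is a lower bound for every $n\ge2$.*

**Remark 3.1:** Part 1 says that parity is the only asymptotic obstruction to independence precisely when $d=o(n^{1/3})$. The function $\Psi(s_1)$ is the one found by Rácz and Richey (2019) for Wishart matrices.

Part 3 is an effect of the lattice. When $N$ is even, the squares reveal the parities. When $N$ is odd, they hide the parities, but $u\chi(u)$ is then an even function of $u$. The squares therefore reveal every signed product $\tau_{jk}\tau_{j\ell}\tau_{k\ell}$.

Rounding removes both effects. The next theorem also covers coarser summaries of each tau.

**Theorem 3.2:** *Under $H_0$, let $m\in\{1,2\}$.*

1. *There is an absolute constant $C$ such that $\Delta(g_m)\le Cs_m$ for all $n\ge2$ and $d\ge3$. As $n\to\infty$, uniformly in $d\ge3$,*
$$\Delta(g_m)=\Psi(s_m)+o(1).$$
2. *For each $n$, let $g$ be a function of $g_m$, and put $q=\operatorname{Var}\big[\mathrm E\{h_m(W_{12})\mid g(V_{12})\}\big]$. If $\liminf_n q>0$, then uniformly in $d\ge3$,*
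$$\Delta(g)=\Psi(q^{3/2}s_m)+o(1).$$

**Remark 3.2:** The exponent $2/3$ for $m=2$ agrees with what the conjecture of Mao et al. (2026) suggests for an even threshold function on a sphere. For the unrounded squares, Theorem 3.1 shows that this prediction fails in every residue class of $n$. When $n\equiv2,3\pmod4$, a change of order $n^{-2}$ in each entry moves the threshold from $n^{1/3}$ to $n^{2/3}$.

## 4. Application

### 4.1. Calibration of two-sided procedures

Consider any procedure based on the rounded absolute values $g_2(V_{k\ell})$, such as higher criticism or Fisher's combination of the corresponding $p$-values. By Theorem 3.2, its rejection probability under $H_0$ differs by at most $Cd^{3/2}/n$ from the one computed with independent entries. The constant is the same for all procedures.

For the statistics $S_\tau$ and $M_\tau$ of Shi et al. (2024), replacing $|V_{k\ell}|$ by $4g_2(V_{k\ell})$ causes changes of $O_P(dn^{-3/2})$ and $O(n^{-1})$, respectively. Both are negligible when $d=o(n^{2/3})$.

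### 4.2. The graph of significant pairs

The thresholds remain visible when only the decisions of the pairwise tests are kept. Let $\varphi$ be the standard normal density.

**Corollary 4.1:** *Fix $z>0$, and join $k$ and $\ell$ when $|W_{k\ell}|>z$. Under $H_0$, as $n\to\infty$ and uniformly in $d\ge3$, the distance between this graph and the Erdős–Rényi graph with the same edge probability is $\Psi(q^{3/2}s_2)+o(1)$, where*

$$q=\frac{2z^2\varphi(z)^2}{\alpha(1-\alpha)},\qquad\alpha=2\{1-\Phi(z)\}.$$

*For the rule $W_{k\ell}>z$, the distance is $\Psi(q^{3/2}s_1)+o(1)$, where $q=\varphi(z)^2/\{\alpha(1-\alpha)\}$ and $\alpha=1-\Phi(z)$.*

Thus false rejections at a fixed level are asymptotically independent if and only if $d=o(n^{2/3})$ for two-sided tests, and if and only if $d=o(n^{1/3})$ for one-sided tests.

## 5. Conclusion

We have determined the asymptotic distance from mutual independence of the Kendall's taus, their squares and their rounded versions, for independent continuous variables. The dependence has two sources: an exact parity constraint and a weak interaction along triangles.

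When $d/n^{2/3}\to\infty$, even the rounded absolute values can be distinguished from independent entries with probability tending to one. This does not contradict limit theorems for the sum and the maximum, which concern only two features of the array. It shows that for $d>n$ such theorems cannot rest on approximate independence of the whole array.

## Appendix 1.

We quote three known results. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $A$ or $s$ when these are fixed.

**Lemma A.1 (Féray, Méliot, and Nikeghbali 2016, Chapter 9):** *Suppose that $K$ random variables, each bounded in absolute value by $a$, have a dependency graph of maximal degree $D$. The $r$th cumulant of their sum is at most $2^{r-1}r^{r-2}K(D+1)^{r-1}a^r$ in absolute value.*

**Lemma A.2 (Bounded differences, McDiarmid 1989):** *Let $f$ be a function of $L$ independent variables that changes by at most $a$ when one variable is changed. Then $\Pr(|f-\mathrm Ef|\ge x)\le2\exp\{-x^2/(2La^2)\}$. The same holds for a function of an ordered sample of size $L$ drawn without replacement, if replacing one element or exchanging two changes it by at most $a$.*

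**Lemma A.3 (Burkholder's inequality, Chow and Teicher 1997):** *Martingale differences $D_j$ satisfy $\|\sum_jD_j\|_4^2\le C\sum_j\|D_j\|_4^2$.*

## Appendix 2.

**Proof of Lemma 2.1:** The number of discordant pairs is $\{N-V(\sigma,\zeta)\}/2$, and it equals the number of inversions of $\zeta\sigma^{-1}$. This gives the first identity in part 1. The second follows from the definition of $\chi$.

Each term in the expansion of $V(\sigma,\zeta)^j$ involves at most $2j$ entries of $\zeta$. Exchanging two other entries preserves the term and reverses $\varepsilon(\zeta)$. Hence $\sum_uu^j\chi(u)\mu(u)=0$ for $0\le2j\le n-2$, which proves part 2.

Part 1 gives $P(\mathcal E)=1$. Under $Q$, the $\chi(V_{k\ell})$ are independent fair signs. The event $\mathcal E$ says that they have the form $\varepsilon_k\varepsilon_\ell$, and there are $2^{d-1}$ such patterns. Part 3 follows. ■

From now on $n$ is large, unless stated otherwise, and $\widetilde O(a)$ means $O(a\ln^Cn)$. Given permutations $\sigma,\sigma'$ and a uniform $\zeta$, write

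$$V=V(\sigma,\zeta),\qquad V'=V(\sigma',\zeta),\qquad W=V/v,\qquad W'=V'/v.$$

Let $\kappa_{ij}$ be the joint cumulants of $(W,W')$, and let $\kappa_r(t)$ be the $r$th cumulant of $t_1W+t_2W'$. Define

$$\rho=\mathrm E_\zeta WW',\qquad\eta=|\rho|+n^{-1/2},\qquad\gamma_m=\mathrm E_\zeta h_m(W)h_m(W').$$

All of these are functions of $(\sigma,\sigma')$, and

$$\gamma_1=\rho,\qquad\gamma_2=\rho^2+\kappa_{22}/2.\tag{A1}$$

Put $a_{ij}=\operatorname{sign}(\sigma_i-\sigma_j)$ and $a'_{ij}=\operatorname{sign}(\sigma'_i-\sigma'_j)$. For distinct $i,j,k$, the product $\operatorname{sign}(\zeta_i-\zeta_j)\operatorname{sign}(\zeta_i-\zeta_k)$ has mean $1/3$. Therefore

$$v^2\rho=\sum_{i<j}a_{ij}a'_{ij}+\frac13\sum_{i,j,k\text{ distinct}}a_{ij}a'_{ik}.\tag{A2}$$

Call $(\sigma,\sigma')$ *regular* if $|\rho|\le n^{-1/8}$ and $|V(\sigma,\sigma')|\le N/4$.

**Lemma A.4:**

1. *For every pair and every $n\ge2$, the odd cumulants vanish and $|\kappa_r(t)|\le r!\,n(C|t|/\sqrt n)^r$. In particular, $|\gamma_m|\le C\eta^m$, and all moments of $W$ converge to those of $Z$. Also,*
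$$\Pr(|V|\ge b)\le Cn^{-4},\qquad\Pr(|V|\ge3b)\le Cn^{-36}.\tag{A3}$$
2. *If $\sigma,\sigma'$ are independent and uniform, then $\mathrm Ee^{cn\eta^2}\le C$, and the pair is irregular with probability at most $Ce^{-cn^{3/4}}$.*
3. *For such $\sigma,\sigma'$, the difference $\gamma_m/\beta_m-h_m(V(\sigma,\sigma')/v)$ tends to zero in $L^2$.*

**Proof:** (1) Reversing the order given by $\zeta$ negates $(V,V')$, so the odd cumulants vanish. Generate $\zeta$ as the ranks of independent uniform variables. Then $t_1W+t_2W'$ is a sum of $N$ terms bounded by $\sqrt2|t|/v$, with a dependency graph of degree $2n-4$. Lemma A.1 and $v^2\ge n^3/9$ give the cumulant bound.

Consequently $\kappa_{ij}=O(1/n)$ for $i+j=4$, and (A1) gives the bound on $\gamma_m$. Moreover, $\ln\mathrm Ee^{xW}=x^2/2+O(x^4/n)$ for $|x|\le c\sqrt n$. Chernoff's bound then gives (A3).

(2) Generate $\sigma,\sigma'$ from $2n$ independent uniform variables. Changing one variable affects only the $a_{ij}$ or $a'_{ij}$ that contain one particular index. By (A2), both $\rho$ and $V(\sigma,\sigma')/N$ change by $O(1/n)$. Both have mean zero, so Lemma A.2 applies.

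(3) Let $\tau=V(\sigma,\sigma')/N$. Let $r=\sum_ir_ir_i'/\sum_ir_i^2$ be Spearman's coefficient, where $r_i=\sum_ja_{ij}=2\sigma_i-n-1$. Equation (A2) reads

$$\rho=\frac{3\tau+2(n+1)r}{2n+5}.$$

The mean of $a'_{ij}r'_k$ is $(n+1)/3$ for $k=i$, its negative for $k=j$, and zero otherwise. Hence $\mathrm E\{V(\sigma,\sigma')r\}=(n+1)/3$. Together with $\mathrm Er^2=1/(n-1)$, this shows that $\sqrt n\rho-V(\sigma,\sigma')/v\to0$ in $L^2$, which is the case $m=1$. Since all moments are bounded, the convergence also holds in $L^4$.

For $m=2$, expand $v^4\kappa_{22}$ multilinearly into joint cumulants of four signs $\operatorname{sign}(\zeta_i-\zeta_j)$. Such a cumulant is bounded. It vanishes unless the four index pairs form a connected graph, which has at most five vertices. Only $O(n^4)$ nonzero terms contain a given index, so changing one uniform variable changes $\kappa_{22}$ by $O(n^{-2})$. Lemma A.2 gives $\operatorname{Var}\kappa_{22}=O(n^{-3})$.

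Finally, $\mathrm E\gamma_2=0$, because $W$ and $W'$ are independent given $\zeta$. By (A1), $n\gamma_2-(n\rho^2-\mathrm En\rho^2)\to0$ in $L^2$, and the claim follows. ■

**Lemma A.5:** *Let $\hat p(\theta)=\mathrm E_\zeta e^{\mathrm i(\theta_1V+\theta_2V')}$ and $\Theta=\{\theta:|\theta_1+\theta_2|\le\pi/2,\ |\theta_1-\theta_2|\le\pi/2\}$. For regular pairs and $\theta\in\Theta$,*

$$|\hat p(\theta)|\le e^{-v^2|\theta|^2/8}+Ce^{-cn^{1/4}}.$$

**Proof:** *Low frequencies.* Take any $n\ge2$ and any pair with $|\rho|\le1/2$. The variance of $\theta_1V+\theta_2V'$ is at least $v^2|\theta|^2/2$. If $c_0$ is small and $|\theta|\le c_0/n$, the cumulant series converges by Lemma A.4. Its terms of order at least four sum to at most $Cc_0^2v^2|\theta|^2$ in absolute value. We may therefore fix $c_0$ so that

$$|\hat p(\theta)|\le e^{-v^2|\theta|^2/8},\qquad|\theta|\le c_0/n.\tag{A4}$$

*Middle frequencies.* Let $c_0/n<|\theta|\le n^{-1/4}$ and $L=\lfloor c_0/|\theta|\rfloor$, so that $cn^{1/4}\le L\le n$. Condition on $B=\{i:\zeta_i\le L\}$ and on the values of $\zeta$ outside $B$. The order within $B$ is still uniform. Up to an additive constant, $(V,V')$ is then the same statistic for the restrictions of $\sigma,\sigma'$ to $B$.

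Let $\rho_B$ be the corresponding correlation. By (A2), $\rho_B=3\bar a_B+O(1/L)$, where $\bar a_B$ is the average of $a_{ij}a'_{ik}$ over distinct $i,j,k\in B$. Since $B$ is a uniform subset, $\mathrm E\rho_B=\rho+O(1/L)$. Replacing one element of $B$ changes $\rho_B$ by $O(1/L)$. Hence Lemma A.2 gives $\Pr(|\rho_B|>1/2)\le2e^{-cL}$. Applying (A4) with sample size $L$, we get

$$|\hat p(\theta)|\le e^{-cL^3|\theta|^2}+2e^{-cL}\le Ce^{-cn^{1/4}}.$$

*High frequencies.* Let $|\theta|>n^{-1/4}$. Condition on the unordered pairs $\{\zeta^{-1}(2j-1),\zeta^{-1}(2j)\}$ for $j\le n/2$. The orders within these pairs are independent and fair. A pair contributes the factor $|\cos(\theta_1+\theta_2)|$ to the modulus of the conditional characteristic function if $\sigma$ and $\sigma'$ order it alike. Otherwise it contributes $|\cos(\theta_1-\theta_2)|$.

By regularity, each type has expected count at least $\frac38\lfloor n/2\rfloor$. By Lemma A.2, both counts exceed $n/10$ except with probability $Ce^{-cn}$. Since $\cos x\le e^{-x^2/2}$ on $[-\pi/2,\pi/2]$, it follows that $|\hat p(\theta)|\le e^{-n|\theta|^2/10}+Ce^{-cn}$. ■

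Let $H_j$ be the monic Hermite polynomials. The univariate part of the next lemma is of a classical type; see Margolius (2001).

**Lemma A.6:** *Let $u,u'\in\mathcal V$ satisfy $|u|,|u'|<3b$, and put $x=u/v$ and $x'=u'/v$. Uniformly,*

$$\mu(u)=\frac2v\varphi(x)\Big\{1+\frac{\kappa_{40}}{24}H_4(x)+\widetilde O(n^{-2})\Big\}.\tag{A5}$$

*If $(\sigma,\sigma')$ is regular and $\chi(u)\chi(u')=\varepsilon(\sigma)\varepsilon(\sigma')$, then uniformly*

$$\frac{\Pr(V=u,V'=u')}{2\mu(u)\mu(u')}=1+\rho xx'+\gamma_2h_2(x)h_2(x')+\frac{\kappa_{31}}6H_3(x)x'+\frac{\kappa_{13}}6xH_3(x')+\widetilde O(\eta^3).\tag{A6}$$

**Proof:** By Lemma 2.1, $(V,V')$ and $(u,u')$ lie in the same coset of the lattice generated by $(2,2)$ and $(2,-2)$. Fourier inversion gives

$$\Pr(V=u,V'=u')=\frac8{v^2}\cdot\frac1{4\pi^2}\int_{v\Theta}\hat p(t/v)e^{-\mathrm i(t_1x+t_2x')}\,dt.$$

The domain has area $O(n^3)$. By Lemma A.5, the region $|t|>\ln n$ contributes less than any power of $1/n$.

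For $|t|\le\ln n$, expand the exponential of the cumulant series to a sufficiently high fixed order. Lemma A.4 gives

$$\hat p(t/v)=e^{-(t_1^2+2\rho t_1t_2+t_2^2)/2}\big\{1+\kappa_4(t)/24+p(t)+O(n^{-90})\big\},$$

where $p$ is a polynomial of bounded degree with coefficients $O(n^{-2})$.

Let $\varphi_\rho$ be the standard bivariate normal density with correlation $\rho$. Since $|x|,|x'|\le9\sqrt{\ln n}$, we have $\varphi_\rho(x,x')\ge n^{-82}$, and each fixed derivative of $\varphi_\rho$ is $\widetilde O(\varphi_\rho)$. Extending the integral of the polynomial part to $\mathbb R^2$, we obtain

$$\frac{v^2}8\Pr(V=u,V'=u')=\varphi_\rho+\sum_{i+j=4}\frac{\kappa_{ij}}{i!\,j!}\,\partial_x^i\partial_{x'}^j\varphi_\rho+\widetilde O(n^{-2})\,\varphi_\rho.$$

The same calculation for $\hat p(\theta_1,0)$ on $|\theta_1|\le\pi/2$, using any regular pair, gives (A5).

Taylor expansion in $\rho$ gives

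$$\frac{\varphi_\rho(x,x')}{\varphi(x)\varphi(x')}=1+\rho xx'+\rho^2h_2(x)h_2(x')+\widetilde O(|\rho|^3),\qquad\frac{\partial_x^i\partial_{x'}^j\varphi_\rho(x,x')}{\varphi(x)\varphi(x')}=H_i(x)H_j(x')+\widetilde O(|\rho|)$$

for $i+j=4$. On dividing by $2\mu(u)\mu(u')$, the terms with $\kappa_{40}$ and $\kappa_{04}$ cancel. By (A1), the terms with $\rho^2$ and $\kappa_{22}$ combine into $\gamma_2h_2(x)h_2(x')$. ■

Fix $m$, and call the nonempty level sets of $F_m$ *cells*. The parity $\chi$ is constant on each cell $y$. Let $\bar h(y)=\mathrm E\{h_m(W)\mid V\in y\}$. For cells with $\chi(y)\chi(y')=\varepsilon(\sigma)\varepsilon(\sigma')$, define

$$G_{\sigma\sigma'}(y,y')=\frac{\Pr(V\in y,V'\in y')}{2\mu(y)\mu(y')}-1.$$

**Lemma A.7:** *For every pair, $|G_{\sigma\sigma'}|\le n^6$. For regular pairs, uniformly in the cells,*

$$G_{\sigma\sigma'}(y,y')=\gamma_m\bar h(y)\bar h(y')+\widetilde O(\eta^{m+1}).$$

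**Proof:** Every cell contains a point with $|u|\le b+4$. Hence $\mu(y)\ge n^{-6}$ by (A5), which gives the first claim.

Sum (A6) over $u\in y$ and $u'\in y'$ with $|u|,|u'|<3b$, using the weights $\mu(u)\mu(u')/\{\mu(y)\mu(y')\}$. By (A3), the omitted points contribute $O(n^{-24})$ to $G_{\sigma\sigma'}$. Each polynomial $p$ in (A6) is replaced by

$$\langle p\rangle_y=\frac1{\mu(y)}\sum_{u\in y,\ |u|<3b}p(u/v)\mu(u)=\widetilde O(1).$$

By (A3) and the Cauchy–Schwarz inequality, $\langle1\rangle_y=1+O(n^{-30})$ and $\langle h_m\rangle_y=\bar h(y)+O(n^{-12})$. For $m=1$, all the remaining terms are $\widetilde O(\eta^2)$.

For $m=2$, we must remove the odd terms. If $N$ is even, put $u^*=-u$. If $N$ is odd, put $u^*=-u-2$ for $u\equiv1\pmod4$, and $u^*=-u+2$ for $u\equiv3\pmod4$. This involution preserves $\chi$ and $g_2$, and hence each cell and the set $\{|u|<3b\}$. By (A5), $\mu(u^*)/\mu(u)=1+\widetilde O(1/n)$. Therefore $\langle p\rangle_y=\widetilde O(1/n)$ for odd $p$, and the three odd terms contribute $\widetilde O(n^{-2})$. ■

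**Proof of Lemma 3.1:** *Step 1: the chain rule.* Fix $2\le k<d$ and a sign $\varepsilon_0$. Let $\xi=(\zeta,y)$, where $\zeta$ is uniform and, given $\zeta$, the cell $y$ is drawn from $\mu_{\varepsilon_0\varepsilon(\zeta)}$. Thus each cell with $\chi(y)=\varepsilon_0\varepsilon(\zeta)$ has conditional probability $2\mu(y)$.

Let $\xi_1,\dots,\xi_k$ be independent copies of $\xi$. Let $\sigma,\sigma'$ be independent and uniform among the permutations of signature $\varepsilon_0$. Put

$$B_\sigma(\xi)=\frac{1\{V(\sigma,\zeta)\in y\}}{2\mu(y)}-1,\qquad L_k=\mathrm E_\sigma\prod_{j=1}^k\{1+B_\sigma(\xi_j)\}.$$

Adjoin the signs $\varepsilon(R_j)$ to the array under $P$, and the signs $\varepsilon_j$ under $Q^*$. This can only increase the relative entropy. Reveal the variables one at a time. Under both laws, the sign of variable $k+1$ is fair and independent of the past.

Suppose that this sign is $\varepsilon_0$. Given $R_j=\zeta_j$ for $j\le k$, the $k$ new cells have density $L_k$ under $P$ with respect to their conditional law under $Q^*$. The first two variables contribute no entropy. The chain rule and convexity therefore give

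$$\mathrm{KL}(F_mP\,\|\,F_mQ^*)\le\sum_{k=2}^{d-1}\max_{\varepsilon_0}\mathrm E(L_k\ln L_k).\tag{A7}$$

*Step 2: an orthogonal decomposition.* Directly from the definitions,

$$\mathrm E_\xi B_\sigma(\xi)=0,\qquad\mathrm E_\sigma B_\sigma(\xi)=0,\qquad\mathrm E_\sigma B_\sigma(\xi_1)B_\sigma(\xi_2)=G_{\zeta_1\zeta_2}(y_1,y_2),$$

$$D:=\mathrm E_\xi B_\sigma(\xi)B_{\sigma'}(\xi)=\sum_y\mu(y)G_{\sigma\sigma'}(y,y).$$

Expand the product in $L_k$ over subsets of $\{1,\dots,k\}$. Terms for distinct subsets are orthogonal, and a term of size $j$ has second moment $\mathrm ED^j$. The terms of size one vanish. Thus

$$L_k-1=U_k+J_k,\qquad U_k=\sum_{i<j}G_{\zeta_i\zeta_j}(y_i,y_j),\qquad\mathrm EJ_k^2=\sum_{j\ge3}\binom kj\mathrm ED^j\le k^3\,\mathrm E\{|D|^3(1+|D|)^k\}.$$

By Lemma A.7, $|D|\le n^6$ always, and $|D|\le C\eta^m$ on regular pairs. Conditioning on the signatures multiplies the bounds in Lemma A.4(2) by at most four. Irregular pairs therefore contribute at most $\exp(Cn^{2/3}\ln n-cn^{3/4})$ to the last expectation.

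On regular pairs, $k|D|\le Cn^{-m/6}(\sqrt n\eta)^m\le Cn^{-m/6}n\eta^2$. Lemma A.4(2) now gives

$$\mathrm EJ_k^2\le Ck^3\beta_m^3.\tag{A8}$$

Write $G=G_{\zeta_1\zeta_2}(y_1,y_2)$. By Lemmas A.4 and A.7,

$$\|G-\gamma_m(\zeta_1,\zeta_2)\bar h(y_1)\bar h(y_2)\|_4=\widetilde O(n^{-(m+1)/2})=o(\beta_m).$$

Jensen's inequality and Lemma 2.1(2) give $\mathrm E\{\bar h(y)^p\mid\zeta\}\le\mathrm Eh_m(W)^p$ for $p=2,4$. Hence Lemma A.4 yields $\|G\|_2\le\{1+o(1)\}\beta_m$ and $\|G\|_4\le C\beta_m$. The kernel $G$ is centred in each argument, so orthogonality and two applications of Lemma A.3 give

$$\mathrm EU_k^2\le\{1+o(1)\}\binom k2\beta_m^2,\qquad\|U_k\|_4\le Ck\beta_m.\tag{A9}$$

*Step 3: the sharp constant.* Let $\delta=(d\beta_m)^{1/2}$, which tends to zero uniformly. The function $(1+x)\ln(1+x)-x$ is at most $x^2$ on $[-1,\infty)$, and at most $x^2/\{2(1-\delta)\}$ on $[-\delta,\infty)$. By (A8), (A9) and Chebyshev's inequality,

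$$\mathrm E\big[(L_k-1)^21\{L_k<1-\delta\}\big]\le2\mathrm EJ_k^2+2\|U_k\|_4^2\,\frac{\|L_k-1\|_2}\delta\le\frac{Ck^3\beta_m^3}\delta\le C\delta k^2\beta_m^2.$$

Since $\mathrm EL_k=1$, it follows that $\mathrm E(L_k\ln L_k)\le\{1/2+o(1)\}\binom k2\beta_m^2$, uniformly in $k$. Insert this in (A7) and use $\sum_{k<d}\binom k2=\binom d3$. ■

We also need a standard central limit theorem for triangles.

**Lemma A.8:** *Attach i.i.d. centred random vectors $Y_{k\ell}$ of fixed length to the pairs $k<\ell$. Their law may depend on $n$. Assume that each moment is bounded in $n$, that $\mathrm EY^{(i)}_{12}Y^{(i')}_{12}\to c_{ii'}$, and that $d\to\infty$. Then the sums $\binom d3^{-1/2}\sum_{j<k<\ell}Y^{(i)}_{jk}Y^{(i)}_{j\ell}Y^{(i)}_{k\ell}$ converge jointly, in law and in moments, to centred normal variables with covariances $c_{ii'}^3$.*

**Proof:** In a mixed moment of order $p$, a list of $p$ triangles contributes only if each of its edges is covered at least twice. Each of its vertices then lies in at least two triangles, so there are at most $3p/2$ vertices. Lists with fewer vertices contribute $o(1)$.

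In the case of equality, each vertex lies in exactly two triangles. These share both edges at that vertex and so coincide. The list thus consists of disjoint pairs of identical triangles, which gives Wick's formula. ■

Let $\widetilde T_m$ be $T_m$ with each $V_{k\ell}$ replaced by $[4g_m(V_{k\ell})]_b$. It is a function of the $F_m$-array, and also of the $g_m$-array. We have

$$\|h_m(W)-h_m(4g_m(V)/v)\|_3\le Cn^{-3/2}.\tag{A10}$$

Every entry has law $\mu$ under each of $P$, $Q$ and $Q^*$. By Hölder's inequality, rounding changes $T_m$ by $O(d^{3/2}n^{-3/2})$ in $L^1$. By (A3), clipping has an effect with probability $O(d^2n^{-4})$. Hence, for $d\le An^{m/3}$,

$$\widetilde T_m-T_m\to0\quad\text{in probability under }P,\ Q\text{ and }Q^*.\tag{A11}$$

**Proof of Lemma 3.2:** By Lemma 2.1, each fixed moment of $T_m$ is the same under $Q^*$ and $Q$ for large $n$. Lemma A.8 gives the limit $N(0,1)$.

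Under $P$, Lemma A.4(3) gives

$$\mathrm E_PT_m=\binom d3^{1/2}\mathrm E\{h_m(W_{12})\gamma_m(R_1,R_2)\}\to s.$$

Triangles with at most one common vertex give independent terms. Indeed, the law of the three taus in a triangle does not change when we condition on one of its rank vectors. Two triangles with a common edge have covariance at most $\mathrm E\{h_m(W_{12})^2\gamma_m(R_1,R_2)^2\}\le Cn^{-m}$. Hence $\operatorname{Var}_PT_m\le C+Cdn^{-m}\le C$.

Since $f_M(t)\ge st-s^2t^2/M$ and $f_M$ is bounded and Lipschitz, (A11) yields

$$\liminf_n\mathrm E_Pf_M(\widetilde T_m)\ge s^2-C/M.$$

Let $Q_M$ have density proportional to $e^{f_M(\widetilde T_m)}$ with respect to $F_mQ^*$. Then

$$\mathrm{KL}(F_mP\,\|\,Q_M)=\mathrm{KL}(F_mP\,\|\,F_mQ^*)-\mathrm E_Pf_M(\widetilde T_m)+\ln\mathrm E_{Q^*}e^{f_M(\widetilde T_m)}.$$

By Lemma 3.1, the upper limit of the right side is at most

$$-s^2/2+C/M+\ln\mathrm Ee^{f_M(Z)},$$

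which tends to zero as $M\to\infty$. Pinsker's inequality and (A11) prove (1).

Finally, apply (1) to continuous $[0,1]$-valued functions of $\widetilde T_m$. Since $\Lambda_M(Z)\to e^{sZ-s^2/2}$ in $L^1$, the limit of $T_m$ under $P$ is $N(s,1)$. ■

**Proof of Theorem 3.1:** To prove uniformity in $d$, it suffices to treat sequences along which $s_m\to s\in[0,\infty]$. All the distances considered are nondecreasing in $d$, since deleting a variable gives the same laws in dimension $d-1$. If $s=\infty$, we may therefore reduce $d$ to obtain any finite positive limit, and then use $\Psi(s)\to1$ as $s\to\infty$. So only finite $s$ needs proof. We use this reduction in the later proofs as well.

(1) The map $F_1$ determines $u$ when $|u|<b$. By (A3),

$$\|P-Q^*\|\le\|F_1P-F_1Q^*\|+Cd^2n^{-4}.$$

If $s=0$, Lemma 3.1 and Pinsker's inequality finish the proof. If $s>0$, Lemma 3.2 bounds the upper limit by $\mathrm E\{\Lambda_M(Z)-1\}_++\delta_M$. As $M\to\infty$, this tends to $\mathrm E(e^{sZ-s^2/2}-1)_+=\Psi(s)$. The matching lower bound is

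$$P(T_1>s/2)-Q^*(T_1>s/2)\to\Psi(s).\tag{A12}$$

(2) By Lemma 2.1 and the triangle inequality,

$$1-Q(\mathcal E)\le\|P-Q\|\le1-Q(\mathcal E)+\|P-Q^*\|.$$

For bounded $d$, the last term tends to zero by part 1. For $d\to\infty$, the left side tends to one.

(3) If $N$ is even, then $\chi$ is even, so $\mathcal E$ is determined by the squares. Thus $1-Q(\mathcal E)\le\Delta(g)\le\|P-Q\|$, and part 2 applies.

If $N$ is odd, then $\mu_\pm(u)+\mu_\pm(-u)=2\mu(u)$. Hence $gQ^*=gQ$, and $\Delta(g)\le\|P-Q^*\|$. For the lower bound, replace $W_{k\ell}$ by $\chi(V_{k\ell})W_{k\ell}$ in $T_1$. The new statistic is a function of the squares. It equals $T_1$ on $\mathcal E$, which carries both $P$ and $Q^*$. So (A12) applies when $s>0$. ■

**Proof of Theorem 3.2:** Apart from at most three points in all, the level sets of $g_m$ are unions of disjoint pairs $\{u,u+2\}$, on which $\chi$ takes opposite values. Unimodality and (A5) give

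$$\|g_m\mu_\pm-g_m\mu\|\le\sum_u|\mu(u+2)-\mu(u)|+3\max_u\mu(u)\le Cn^{-3/2}.$$

Conditioning on the signs in $Q^*$, we obtain

$$\|g_mQ^*-g_mQ\|\le Cd^2n^{-3/2}.\tag{A13}$$

The map $F_m$ determines $g_m$ on $\{|u|<b\}$. If $s_m\le1$ and $n$ is large, then Lemma 3.1, (A3) and (A13) give

$$\Delta(g_m)\le s_m+Cd^2n^{-3/2}\le Cs_m.$$

In the remaining cases $s_m$ is bounded away from zero, and the inequality is trivial. This also settles both limit statements when $s_m\to0$.

Now let $s_m\to s\in(0,\infty)$ and, along a subsequence, $q\to q_0\in(0,1]$. By (1), (A3), (A11) and (A13), uniformly over the $[0,1]$-valued functions $\psi$ of the $g$-array,

$$\big|\mathrm E_P\psi-\mathrm E_Q\{\psi\Lambda_M(T_m)\}\big|\le\delta_M+o(1).$$

Let $\mathcal G$ be the $\sigma$-field of the $g$-array. Subtracting $\mathrm E_Q\psi$ and taking the supremum over $\psi$ gives

$$\Big|\Delta(g)-\mathrm E_Q\big[\mathrm E_Q\{\Lambda_M(T_m)\mid\mathcal G\}-1\big]_+\Big|\le\delta_M+o(1).\tag{A14}$$

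Under $Q$, let $T_m'$ be computed from a conditionally independent copy of the array given $\mathcal G$. Let $\overline T_m$ be the triangle sum formed from the variables $\mathrm E\{h_m(W_{k\ell})\mid g(V_{k\ell})\}$. By Lemma A.8, $(T_m,T_m',\overline T_m)$ converges in law to

$$(Y+aZ,\ Y+aZ',\ Y),\qquad a^2=1-q_0^3,$$

where $Y\sim N(0,q_0^3)$ and $Z,Z'\sim N(0,1)$ are independent.

Put $\lambda_M(t)=\mathrm E\Lambda_M(t+aZ)$, which is bounded and continuous. Then

$$\mathrm E_Q\big[\mathrm E_Q\{\Lambda_M(T_m)\mid\mathcal G\}-\lambda_M(\overline T_m)\big]^2=\mathrm E\big\{\Lambda_M(T_m)\Lambda_M(T'_m)-2\Lambda_M(T_m)\lambda_M(\overline T_m)+\lambda_M(\overline T_m)^2\big\}\to0.$$

The expectation in (A14) therefore tends to $\mathrm E\{\lambda_M(Y)-1\}_+$. As $M\to\infty$, we have $\lambda_M(Y)\to e^{sY-s^2q_0^3/2}$ in $L^1$. Hence $\Delta(g)\to\Psi(q_0^{3/2}s)$, which proves part 2.

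For $g=g_m$, inequality (A10) shows that $q\to1$. This completes part 1. ■

**Proof of Corollary 4.1:** As before, assume that $s_m$ is bounded, with $m=2$ for the two-sided rule and $m=1$ for the one-sided rule. The edge indicator agrees with an indicator that is a function of $g_m$, except at a bounded number of points of $\mathcal V$. Under both $P$ and $Q$, the two graphs thus differ with probability $O(d^2n^{-3/2})=o(1)$.

Apply Theorem 3.2(2). For an indicator $I$, we have $q=\operatorname{Cov}\{h_m(W),I\}^2/\operatorname{Var}I$. Its limit follows from the convergence of $W$ to $Z$ in law and in moments, together with

$$\mathrm E[h_2(Z)1\{|Z|>z\}]=\sqrt2\,z\varphi(z),\qquad\mathrm E[Z1\{Z>z\}]=\varphi(z).\qquad■$$
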